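# The Cubic Price of Uncoordinated Power Control in Over-the-Air Computation with Wide Dynamic Range

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how much accuracy over-the-air computation loses when each transmitter knows only its own power budget and channel. In one round without feedback, $n$ transmitters send bounded $d$-dimensional vectors over $d$ Gaussian subcarriers, with received amplitude budgets of at most $\bar A$ times the noise level. We measure the ratio of the worst-case mean squared error (MSE) to that of coordinated power control. Every scheme that scales its inputs and rescales the output has ratio $\Omega(\bar A)$. We construct a golden-ratio lattice scheme, *Fib-OA*, with ratio $O(n^3)$ whenever $d\ge\ln\bar A$. We then prove that, for $n\ge3$ and $\bar A\ge n^{2L+3}$, every scheme has ratio $\Omega(n^{3-1/(L+1)})$. This holds for arbitrary block codes with shared randomness and a $d$-bit control message to the receiver. The optimal ratio is therefore $\Theta(n^3)$ when $n^{2\lceil\log_2n\rceil+3}\le\bar A\le e^d$. Finally, if the error must also be proportional to the largest input, whose norm the other transmitters do not know, then the MSE decays no faster than $\mathrm{SNR}^{-1/n}$.

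**KEYWORDS:** over-the-air computation, decentralized learning, power control, lattice codes, lower bounds

## 1 INTRODUCTION

Over-the-air computation lets a client obtain the sum of its neighbors' models from one simultaneous transmission. Analog aggregation needs all signals to arrive at the same scale, and the weakest link dictates that scale. In a mobile decentralized network, a transmitter usually does not know how weak that link is.

Qiao et al. [1] face this difficulty in their DLLR-OA algorithm. Their convergence bound grows with the aggregation MSE, and the centralized problem **P1** that minimizes this MSE needs global information. They replace it by a problem **P2**, in which each transmitter amplifies as much as its own budget allows and the receiver corrects the sum using one control scalar. How close to centralized performance can *any* such local procedure come? There are three obstacles. (1) **Unequal weights.** Differently amplified vectors add up to the wrong linear combination. (2) **Unknown precision.** A strong transmitter must be precise when all the others are strong, without drowning out a weak one. (3) **Unknown norms.** The right scale also depends on the sizes of the other inputs.

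We show that the first two obstacles together cost a factor of order $n^3$ once the range of budgets is wide enough, and that the third costs a power of the SNR. Our construction carries the input in the fractional part of the signal multiplied by the golden ratio. Extra power then buys precision without changing a transmitter's weight. Our lower bound shows that a code which beats $n^3$ at one power level must create additional interference at the next lower level. This interference accumulates until decoding becomes impossible.

With the model and the competitive ratio defined in Section 3, the contributions are as follows.

- *Fib-OA* has ratio $O(n^3(1+\ln\bar A/d))$. It uses no feedback, control channel or shared randomness (Theorem 1).
- For $n\ge3$ and $\bar A\ge n^{2L+3}$, every local scheme has ratio $\Omega(n^{3-1/(L+1)})$, for every $d$ (Theorem 2). The two bounds match when $n^{2\lceil\log_2n\rceil+3}\le\bar A\le e^d$ (Corollary 1).
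- For $n\ge2$, every scaling scheme, including **P2** and truncated channel inversion, has ratio $\Omega(\bar A)$ (Theorem 3).
- If the error must be relative to the largest input norm, no local scheme has an SNR exponent better than $1/n$, whereas coordination gives exponent $1$ (Theorem 4).

These results concern one aggregation step with worst-case inputs. The constants are large, and we have not optimized them.

## 2 RELATED WORK

Cao et al. [3] optimized linear power control with global channel knowledge. The transmitter/receiver split of **P2** goes back to Zhang, Li and Dedeoglu [2], who observed that it generally leaves a bias. The usual local alternative is truncated channel inversion [4]. Dahl and Larsson [5] recently asked for the best precoder and decoder under local channel knowledge and optimized the truncation parameters. All of these schemes scale their inputs.

Lattice codes allow a receiver to decode a sum of codewords [6], and they have been used to compute real functions of quantized inputs [7]. The closest coding framework is that of Nazer et al. [8], which gives transmitters of unequal power different numbers of finite-field signal levels. It computes linear combinations over the field. Recovering a real sum with transmitter-dependent precision additionally requires handling carries between levels. Our encoder has no such levels.

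Several ingredients have precedents. Analog codes that work over a range of SNRs were studied for one user in [9]. The good behavior of algebraic lattices under unbalanced scalings, of which the golden ratio gives the simplest case, is used for fading channels in [10]. Resolving a modulo ambiguity with receiver side information appears in [11, 12]. The conditional entropy power inequality is the tool of Oohama's converse for the CEO problem [13]. The peeling argument in Theorem 4 follows the idea of augmented indexing [14].

To our knowledge, earlier work gives neither an SNR-independent competitive ratio for this problem nor a lower bound on that ratio against arbitrary encoders.

## 3 PRELIMINARIES

### 3.1 Over-the-Air Aggregation Model

Fix a receiver and a round. Let $n$ be the number of its neighbors and $d$ the number of its subcarriers; these are $|N_i^t|$ and $d_i^t$ in [1]. Neighbor $j$ holds its weighted, masked model $x_j\in\mathbb R^d$, normalized by a public bound so that $\|x_j\|^2\le d$. It has energy $E_j$ and a channel gain $h_j$ that it knows. After dividing by the noise standard deviation $\sigma$, the receiver observes

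$$y=\sum_{j=1}^n s_j+N,\qquad N\sim\mathcal N(0,I_d),\qquad \mathbb E\|s_j\|^2\le dA_j^2 ,$$

where $A_j^2=E_jh_j^2/(d\sigma^2)$. We call $A_j\in(0,\bar A]$ the *budget* of transmitter $j$. The bound $\bar A\ge1$ is public. Write $\mathbf A=(A_1,\dots,A_n)$ and $A_{\min}=\min_jA_j$.

**Definition 1 (Local scheme).** Let $\omega$ be a random seed, known to all parties and independent of $N$. A local scheme consists of the following measurable maps:

- encoders $s_j=f_j(x_j,A_j,\omega)$ that meet the power constraint for every input;
- a control message $M$ with at most $2^d$ values, which may be any function of all inputs, all budgets and $\omega$;
- a decoder $\psi(y,M,\mathbf A,\omega)$.

Private randomness can be included in $\omega$. The receiver knows all the budgets, but each transmitter knows only its own.

**Definition 2 (Competitive ratio).** The ratio of a scheme is $\sup_{\mathbf A}A_{\min}^2\,\mathrm{MSE}(\mathbf A)$, where

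$$\mathrm{MSE}(\mathbf A)=\sup_{x_1,\dots,x_n}\frac1d\,\mathbb E\Big\|\psi-\sum_jx_j\Big\|^2 .$$

The vector $\psi-\sum_jx_j$ is the communication error that enters the convergence bound of [1]. If $A_{\min}$ is known to everyone, sending $s_j=A_{\min}x_j$ gives $\mathrm{MSE}=A_{\min}^{-2}$. Lemma 2 below shows that this benchmark is optimal up to a constant when $A_{\min}\ge1$.

### 3.2 Entropy Tools

All entropies are conditioned on $\omega$. Table 1 gives the normalizations.

**Table 1: Notation**

| Notation | Meaning |
|---|---|
| $\mathrm{rms}(U)$ | $(\mathbb E\lVert U\rVert^2/d)^{1/2}$ |
| $\mathsf h(U\mid V)$ | $\frac1d h(U\mid V,\omega)-\frac12\ln(2\pi e)$ |
| $\mathsf I(U;U'\mid V)$ | $\frac1d I(U;U'\mid V,\omega)$ |
| uniform input | uniform on $[-1,1]^d$, independent of $\omega$ and $N$ |
| $\kappa$ | $\sqrt{\pi e/2}$ |

A vector with law $\mathcal N(0,v^2I_d)$ has $\mathsf h=\ln v$, and a uniform input has $\mathsf h=-\ln\kappa$. We say that $V$ *determines $U$ within $v$* if some function $\hat U$ of $(V,\omega)$ satisfies $\mathrm{rms}(U-\hat U)\le v$.

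**Lemma 1.**

(a) If $V$ determines $U$ within $v$, then $\mathsf h(U\mid V)\le\ln v$. If $(V,M)$ does so, where $M$ takes at most $2^d$ values, then $\mathsf h(U\mid V)\le\ln 2v$.

(b) If the pairs $(U_j,V_j)$, $1\le j\le m$, are independent given $\omega$, then

$$\mathsf h\Big(\sum_jU_j\,\Big|\,V_1,\dots,V_m\Big)\ge\frac1m\sum_j\mathsf h(U_j\mid V_j)+\frac12\ln m .$$

*Proof.* Part (a) follows because a Gaussian maximizes entropy for a given second moment, and conditioning on $M$ lowers $\mathsf h$ by at most $\ln2$.

For (b), fix the values of $\omega$ and the $V_j$. The entropy power inequality [16] for independent vectors states that $e^{2\mathsf h(\sum U_j)}\ge\sum_je^{2\mathsf h(U_j)}$. Apply the arithmetic–geometric mean inequality, take logarithms and average. □

**Lemma 2.** Even if all parties know $\mathbf A$, we have $\mathrm{MSE}(\mathbf A)\ge1/\big(2\pi e(1+A_{\min}^2)\big)$.

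*Proof.* Give the weakest transmitter a uniform input $X$ and the others input $0$. Their signals are then functions of $\omega$. Lemma 1(a) gives

$$-\ln\kappa-\ln\big(2\sqrt{\mathrm{MSE}(\mathbf A)}\big)\le\mathsf I(X;y)\le\tfrac12\ln(1+A_{\min}^2).\qquad\square$$

## 4 OVER-THE-AIR COMPUTATION WITH UNCOORDINATED POWER CONTROL

### 4.1 Fib-OA Algorithm

We allow the receiver to have a guess $g$ with

$$\Big\|\sum_jx_j-g\Big\|\le D\sqrt d,\tag{1}$$

where $D>0$ is public. In the model of Section 3, $g=0$ and $D=n$ are always valid. Put

$$\gamma=1+\frac{4\ln\bar A}{d},\qquad r=\sqrt{2\gamma d},\qquad \beta=\frac{r}{2D\sqrt d}.$$

Rogers [15] proved that every dimension has a lattice whose covering radius is at most three times its packing radius. Scale such a lattice $\Lambda\subset\mathbb R^d$ to have packing radius $r$. Let $q(z)$ be the nearest lattice point to $z$, with ties broken in a translation-invariant way. Let $[z]=z-q(z)$, so that $\|[z]\|\le3r$.

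Define the randomized rounding $\tilde q(z)=q(z+U)$, where $U$ is drawn afresh and uniformly from the Voronoi cell. The vector $[z+U]$ is also uniform on this cell, which is symmetric. Since $\tilde q(z)-z=U-[z+U]$, we obtain

$$\mathbb E\,\tilde q(z)=z,\qquad\|\tilde q(z)-z\|\le6r.\tag{2}$$

Let $\varphi=(1+\sqrt5)/2$, and let $F_1=F_2=1,\ F_3=2,\dots$ be the Fibonacci numbers.

> **Algorithm 1: Fib-OA**
>
> **Transmitter $j$:**
> 1. Find the largest odd $\ell\ge1$ with $6rF_{\ell+2}\le A_j\sqrt d$. If there is none, send $s_j=0$ and stop.
> 2. Set $u_j=\beta x_j$, $\ a=\tilde q(F_{\ell+1}u_j)$ and $b=\tilde q(F_\ell u_j)$.
> 3. Send $s_j=F_\ell\,a-F_{\ell+1}\,b$.
>
> **Receiver:** output $\psi=g+\beta^{-1}\,[\,\varphi\,q(y)-\beta g\,]$.

Each transmitter chooses its own $\ell$, and the decoder does not need to know any of them.

### 4.2 Error Analysis of Fib-OA

**Theorem 1.** There is an absolute constant $c$ with the following property. For all $n,d\ge1$, all budgets in $(0,\bar A]$ and all $x_j\in\mathbb R^d$ satisfying (1), Algorithm 1 has $\|s_j\|^2\le dA_j^2$ surely, and

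$$\frac1d\,\mathbb E\Big\|\psi-\sum_jx_j\Big\|^2\le c\,\gamma D^2\sum_{j=1}^n\frac1{A_j^2}.$$

In particular, with $g=0$ and $D=n$, its ratio is at most $c\gamma n^3$.

**Proof (Theorem 1).** We first show that every active transmitter is heard with weight one.

**Lemma 3.** If step 1 succeeds, then $\|s_j\|\le A_j\sqrt d$ and $\varphi s_j\in u_j+w_j+\Lambda$, where

$$\mathbb Ew_j=0,\qquad\|w_j\|\le\frac{252\,r^2}{A_j\sqrt d}.$$

*Proof.* Write $a=F_{\ell+1}u_j+\xi$ and $b=F_\ell u_j+\xi'$. The terms in $u_j$ cancel in step 3, so $s_j=F_\ell\xi-F_{\ell+1}\xi'$. By (2), $\|s_j\|\le6rF_{\ell+2}\le A_j\sqrt d$.

For odd $\ell$, Binet's formula gives

$$\varphi F_\ell=F_{\ell+1}+\varphi^{-\ell},\qquad\varphi F_{\ell+1}=F_{\ell+2}-\varphi^{-\ell-1}.$$

Since $a,b\in\Lambda$, the following holds modulo $\Lambda$:

$$\varphi s_j\equiv\varphi^{-\ell}a+\varphi^{-\ell-1}b=\frac{\varphi F_{\ell+1}+F_\ell}{\varphi^{\ell+1}}\,u_j+w_j,\qquad w_j=\varphi^{-\ell}\xi+\varphi^{-\ell-1}\xi' .$$

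The fraction equals $1$. By (2), $w_j$ has mean zero and norm at most $6r\varphi^{1-\ell}$. Maximality of $\ell$ gives $A_j\sqrt d<6rF_{\ell+4}\le6r\varphi^{\ell+3}$. The norm bound follows because $\varphi^4<7$. □

Let $v=\beta(\sum_jx_j-g)$, so that $\|v\|\le r/2$. In every outcome,

$$\Big\|\psi-\sum_jx_j\Big\|\le\frac{3r+r/2}{\beta}=7D\sqrt d.\tag{3}$$

If step 1 fails for some $j$, then $A_j^2<144r^2/d=288\gamma$, and (3) already proves the theorem. So suppose it succeeds for all $j$.

Since $\mathbb Ee^{\|N\|^2/4}=2^{d/2}$, we have $\Pr(\|N\|\ge r)\le2^{d/2}e^{-r^2/4}\le\bar A^{-2}$. When $\|N\|<r$, we have $q(y)=\sum_js_j$. Lemma 3 then gives

$$\beta\Big(\psi-\sum_jx_j\Big)=[v+w]-v,\qquad w=\sum_jw_j .$$

If $\|w\|<r/2$, the right side equals $w$. Otherwise its norm is at most $7r/2\le7\|w\|$. The $w_j$ are independent and centered. Using (3) on the event $\|N\|\ge r$, we get

$$\frac1d\,\mathbb E\Big\|\psi-\sum_jx_j\Big\|^2\le\frac{49}{d\beta^2}\sum_j\frac{252^2r^4}{dA_j^2}+\frac{49D^2}{\bar A^2}.$$

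Finally, $r^4/(d^2\beta^2)=8\gamma D^2$ and $\bar A\ge A_1$. □

**Remark 1.** In decentralized learning, the receiver can take $g$ to be its own masked model times its neighbors' total weight. Then $D$ only has to bound the disagreement between models. If this bound holds entrywise, one can run the case $d=1$ on each subcarrier. This replaces lattice decoding by scalar rounding, with $\gamma=1+4\ln\bar A$.

**Remark 2.** Suppose the gains $h_j(k)$ differ across subcarriers. Apply a shared uniformly random rotation to the signals, invert each gain, and undo the rotation at the receiver. Theorem 1 then holds with $A_j^2=E_j/\big(\sigma^2\sum_kh_j(k)^{-2}\big)$, with the energy constraint met in expectation.

### 4.3 Lower Bound for All Local Schemes

The amplitude error of Fib-OA exceeds the benchmark by a factor of order $n^{3/2}$. A factor $n$ comes from making room for the whole range of the sum. A factor $\sqrt n$ comes from adding $n$ rounding errors. Coordinated analog transmission pays neither. We now show that a local scheme must pay both.

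**Theorem 2.** Let $n\ge3$, $d\ge1$ and $m=\lfloor n/3\rfloor$. Let $L\ge0$ be an integer with $\bar A\ge n^{2L+3}$. Every local scheme has ratio at least

$$10^{-5}\,m^{\,3-1/(L+1)} .$$

**Proof (Theorem 2).** Let $C$ be the ratio. We may assume $C\le n^3$, and $C>0$ by Lemma 2. For $0\le t\le L$, set

$$B_t=n^{2L+3-t},\qquad\varepsilon_t=\sqrt C/B_t,\qquad K=72\kappa^2\sqrt C .$$

Then $\varepsilon_t\le1$ and $B_t\ge\max\{m\sqrt C,\,n^t\}$.

Choose three disjoint groups of $m$ transmitters. Let $G_t$ denote the first group when $t$ is even and the second when $t$ is odd. Call the third group $G_*$.

We recursively define an *interference* $Q_t$, the *value* $R_t$ that it carries, and *side information* $V_t$. The same seed $\omega$ is used throughout. All other random choices are made afresh. Start with $Q_0=N$, $R_0=0$ and a constant $V_0$.

*Experiment $(t,j)$, for $j\in G_t$.* Transmitter $j$ has budget $B_t$, a fresh uniform input $X$, and signal $S$. If $t\ge1$, the members of $G_{t-1}$ have budget $B_{t-1}$ and the inputs that generate $(Q_t,R_t,V_t)$ in (4) below. Everyone else has budget $B_t$ and input $0$. Up to a known function of $\omega$, the channel output is $S+Q_t$. The desired sum is $X+R_t$. With $M$ the control message of this experiment, define

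$$Z=(S+Q_t,\ V_t,\ M).$$

*The next level.* For each $j\in G_t$, take a copy $(X_j,S_j,Z_j)$ of experiment $(t,j)$, with the copies independent given $\omega$. With fresh channel noise $N$, set

$$Q_{t+1}=N+\sum_{j\in G_t}S_j,\qquad R_{t+1}=\sum_{j\in G_t}X_j,\qquad V_{t+1}=(Z_j)_{j\in G_t}.\tag{4}$$

The groups $G_t$ and $G_{t-1}$ are disjoint, so each experiment is a legitimate run of the scheme. Its inputs are independent of $\omega$ and of its channel noise, so the worst-case guarantee applies to it.

Our potential is the entropy of the interference that remains after the side information is revealed:

$$e_t=\mathsf h(Q_t\mid V_t),\qquad e_0=0 .$$

**Lemma 4.** The side information $V_t$ determines $Q_t$ within $n^t$ and $R_t$ within $\varepsilon_t$. In experiment $(t,j)$, $Z$ determines $X$ within $2\varepsilon_t$.

*Proof.* The first claim is clear for $t=0$. Suppose it holds at level $t$.

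The smallest budget in experiment $(t,j)$ is $B_t$, so the decoder estimates $X+R_t$ within $\varepsilon_t$. Subtracting the estimate of $R_t$ determines $X$ within $2\varepsilon_t$. Subtracting the estimate of $Q_t$ from $S+Q_t$ determines $S$ within $n^t$.

By the triangle inequality, $V_{t+1}$ determines $Q_{t+1}$ within $1+mn^t\le n^{t+1}$. It also determines $R_{t+1}$ within $2m\varepsilon_t\le\varepsilon_{t+1}$. □

The next lemma shows that a strong transmitter must leave room for a group of weak ones, even when that group is absent.

**Lemma 5.** In experiment $(t,j)$,

$$-\ln(2\kappa\varepsilon_t)\le\mathsf I(X;Z)\le\ln\frac{36\kappa B_t}{m}-e_t .$$

Consequently $e_t\le\ln(K/m)$.

*Proof.* The left inequality follows from Lemmas 4 and 1(a).

For the right inequality, change the experiment by giving every member of $G_*$ the budget $\sqrt C$ and the *same* fresh uniform input $X_*$. Let $S_*$ be their total signal. The scheme is local, so $S$ and $Q_t$ do not change. Put $Y=S_*+S+Q_t$.

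The smallest budget is now $\sqrt C$, so the decoder estimates $mX_*+X+R_t$ within $1$. Also $\mathrm{rms}(X)\le1$, and $V_t$ determines $R_t$ within $1$. Thus $Y$, $V_t$ and the new control message determine $X_*$ within $3/m$. Lemma 1(a) gives

$$\mathsf I(X_*;Y\mid V_t)\ge\ln\frac m{6\kappa}.$$

Moreover, $V_t$ determines $Y$ within $m\sqrt C+B_t+n^t\le3B_t$. Since $S_*$ is a function of $(X_*,\omega)$,

$$\mathsf h(S+Q_t\mid V_t)=\mathsf h(Y\mid V_t)-\mathsf I(X_*;Y\mid V_t)\le\ln\frac{18\kappa B_t}{m}.$$

Return to the original experiment. There $X$ is independent of $(Q_t,V_t,\omega)$, so

$$\mathsf I(X;Z)\le\mathsf I(X;S+Q_t\mid V_t)+\ln2=\mathsf h(S+Q_t\mid V_t)-e_t+\ln2 .$$

This proves the right inequality. Comparing the two inequalities and using $B_t\varepsilon_t=\sqrt C$ gives $e_t\le\ln(K/m)$. □

When $m$ strong transmitters are active together, each must carry additional information at a scale below the noise. This fine structure becomes interference for the next level.

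**Lemma 6.** For $0\le t<L$, we have $e_{t+1}\ge e_t+\ln(m^{3/2}/K)$.

*Proof.* Split the fresh noise in (4) as $N=\sum_{j\in G_t}N_j$, with independent $N_j\sim\mathcal N(0,I_d/m)$. Put $T_j=S_j+N_j$, so that $Q_{t+1}=\sum_jT_j$.

Run the scheme with all budgets equal to $B_t$, inputs $X_j$ in $G_t$, and input $0$ elsewhere. The $T_j$ and the control message determine $\sum_jX_j$ within $\varepsilon_t$. Both parts of Lemma 1 give

$$\ln2\varepsilon_t\ge\mathsf h\Big(\sum_jX_j\,\Big|\,(T_j)_j\Big)\ge\frac1m\sum_j\mathsf h(X_j\mid T_j)+\frac12\ln m .$$

Equivalently,

$$\frac1m\sum_j\mathsf I(X_j;T_j)\ge\ln\frac{\sqrt m}{2\kappa\varepsilon_t}.\tag{5}$$

The noise $N_j$ is independent of $(X_j,Z_j,\omega)$, so $\mathsf h(T_j\mid X_j,Z_j)=-\frac12\ln m$. By the chain rule,

$$\mathsf h(T_j\mid Z_j)+\tfrac12\ln m=\mathsf I(X_j;T_j\mid Z_j)\ge\mathsf I(X_j;T_j)-\mathsf I(X_j;Z_j).$$

Apply Lemma 1(b) to the pairs $(T_j,Z_j)$, and then use (5) and Lemma 5:

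$$\begin{aligned}e_{t+1}&\ge\frac1m\sum_j\big(\mathsf I(X_j;T_j)-\mathsf I(X_j;Z_j)\big)\\&\ge\ln\frac{\sqrt m}{2\kappa\varepsilon_t}-\ln\frac{36\kappa B_t}{m}+e_t=e_t+\ln\frac{m^{3/2}}K.\qquad\square\end{aligned}$$

Lemmas 5 and 6 give

$$L\ln\frac{m^{3/2}}K\le e_L\le\ln\frac Km .$$

Hence $K^2\ge m^{3-1/(L+1)}$. Since $K^2=(36\pi e)^2C<10^5C$, the theorem follows. □

**Corollary 1.** If $n\ge3$ and $n^{2\lceil\log_2n\rceil+3}\le\bar A\le e^d$, the smallest ratio of a local scheme is $\Theta(n^3)$, with absolute constants.

*Proof.* In Theorem 1, $\gamma\le5$. In Theorem 2, take $L=\lceil\log_2n\rceil$, so that $m^{1/(L+1)}\le2$. Also $m\ge n/5$. □

**Remark 3.** Polynomial ranges already force almost the whole loss. For example, $\bar A\ge n^3$ forces $\Omega(n^2)$, and $\bar A\ge n^5$ forces $\Omega(n^{5/2})$. Telling the receiver every budget and any further $d$ bits does not avoid these bounds. In contrast, announcing $A_{\min}$ to the transmitters gives ratio $1$.

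### 4.4 Limits of Scaling and of Norm Adaptation

A *scaling scheme* sends $s_j=\zeta_j\odot x_j$ and outputs $\alpha\odot y$, where $\odot$ is the entrywise product. The vector $\zeta_j$ may depend on $A_j$, $\omega$ and the absolute values of the entries of $x_j$. The vector $\alpha$ may depend on $\mathbf A$, $\omega$ and the absolute values of all input entries, with no limit on control bits.

**Theorem 3.** For $n\ge2$, every scaling scheme has ratio at least $\bar A/192$.

**Proof (Theorem 3).** Let $C$ be the ratio and put $A=8\sqrt C$. If $A>\bar A$, then $C>\bar A^2/64$ and we are done. So assume $A\le\bar A$.

Take all input entries to be independent random signs. Their absolute values are then fixed. Choose a coordinate uniformly at random, and regard its coefficients $\zeta_j$ and $\alpha$ as scalar random variables. For every budget vector,

$$\sum_j\mathbb E(\alpha\zeta_j-1)^2+\mathbb E\alpha^2\le C/A_{\min}^2,\qquad\mathbb E\zeta_j^2\le A_j^2 .$$

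Compare two cases. In the first, all budgets equal $\bar A$, and the receiver uses $\alpha$. In the second, transmitter 1 instead has budget $A$ and uses $\zeta_1$, and the receiver uses $\alpha'$. Transmitter 2 uses the same $\zeta_2$ in both cases.

By Markov's inequality, the following four conditions fail with probabilities at most $\frac1{16}$, $\frac14$, $\frac1{16}$ and $\frac14$, respectively:

$$|\alpha\zeta_2-1|\le\tfrac12,\qquad|\alpha|\le\frac{2\sqrt C}{\bar A},\qquad\max_{j=1,2}|\alpha'\zeta_j-1|\le\tfrac12,\qquad|\zeta_1|\le2A .$$

They therefore hold together in some outcome. In that outcome,

$$\frac{\bar A}{4\sqrt C}\le|\zeta_2|\le3|\zeta_1|\le48\sqrt C.\qquad\square$$

**Remark 4.** The rule of [1] has a larger ratio still. It uses $\zeta_j=\sqrt d\,A_j/\|x_j\|$ and, for equal mixing weights, $\alpha=n/\sum_j\zeta_j$. Take $n=2$, budgets $\bar A$ and $\bar A/2$, and $x_1=-x_2=(1,\dots,1)$. The desired sum is zero, but each output entry has mean $2/3$. The ratio is thus at least $\bar A^2/9$.

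That rule also adapts to $\|x_j\|$, so that small inputs are sent with little relative noise. Fib-OA instead relies on the public bound $D$. Suppose all budgets equal a public value $A$. If the largest input norm were also public, common scaling would give squared error $A^{-2}\max_j\|x_j\|^2$. No local scheme comes close to this at high SNR.

**Theorem 4.** Suppose all budgets equal $A$, and a local scheme satisfies

$$\mathbb E\Big\|\psi-\sum_jx_j\Big\|^2\le\delta^2\max_j\|x_j\|^2$$

for all inputs with $\|x_j\|^2\le d$. Then $\delta\ge\frac1{13}(1+nA^2)^{-1/(2n)}$.

**Proof (Theorem 4).** We may assume $0<\delta\le1/2$. Take independent uniform inputs $X_j$ and set $x_j=\delta^{j-1}X_j$.

Given $y$, $\omega$ and $X_1,\dots,X_{j-1}$, we can replace the first $j-1$ signals by their signals for input $0$. This produces the channel output for $(0,\dots,0,x_j,\dots,x_n)$. With the corresponding control message, the decoder estimates $\sum_{i\ge j}x_i$ within $\delta^j$. Since $\mathrm{rms}(\sum_{i>j}x_i)\le2\delta^j$, it determines $X_j$ within $3\delta$. By Lemma 1(a),

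$$\mathsf I(X_j;y\mid X_1,\dots,X_{j-1})\ge-\ln(6\kappa\delta).$$

The signals are independent given $\omega$, so $\mathrm{rms}(y-\mathbb E[y\mid\omega])\le\sqrt{1+nA^2}$. Summing over $j$ gives

$$-n\ln(6\kappa\delta)\le\mathsf I(X_1,\dots,X_n;y)=\mathsf h(y)\le\tfrac12\ln(1+nA^2).$$

The claim follows from $6\kappa<13$. □

## 5 NUMERICAL EXAMPLE

Table 2 illustrates the encoder for $d=1$, in units where $\Lambda=\mathbb Z$. It shows one possible outcome of the rounding.

**Table 2: Three transmitters with different precisions**

| $j$ | $u_j$ | $\ell$ | $(F_\ell,F_{\ell+1})$ | $(a,b)$ | $s_j$ | $[\varphi s_j]$ |
|---|---|---|---|---|---|---|
| 1 | 0.11 | 7 | (13, 21) | (2, 1) | 5 | 0.0902 |
| 2 | −0.07 | 9 | (34, 55) | (−4, −2) | −26 | −0.0689 |
| 3 | 0.17 | 13 | (233, 377) | (64, 40) | −168 | 0.1703 |
| Sum | 0.21 | | | | −189 | 0.1916 |

If the noise is below $1/2$ in absolute value, the receiver recovers $-189$ and computes $[-189\varphi]\approx0.1916$. The third signal is more than thirty times as large as the first, yet all three inputs have weight one. Almost all of the error comes from the weakest transmitter.

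## 6 CONCLUSION

For bounded inputs and one round without feedback, we have quantified how far the decentralized power control of DLLR-OA can be improved. Scaling schemes lose a factor that grows with the SNR range. Golden-ratio encoding loses $O(n^3)$ when $d\ge\ln\bar A$, and no local code does asymptotically better once $\bar A\ge n^{2\lceil\log_2n\rceil+3}$. Adapting to unknown input norms is more expensive, since it divides the SNR exponent by at least $n$. The exact ratio for narrower ranges of budgets remains open, as does the design of codes with small constants for small neighborhoods.

## REFERENCES

[1] J. Qiao, S. Shen, S. Chen, X. Zhang, T. Lan, X. Cheng, and D. Yu. 2023. Communication Resources Limited Decentralized Learning with Privacy Guarantee through Over-the-Air Computation. In *MobiHoc*.

[2] J. Zhang, N. Li, and M. Dedeoglu. 2021. Federated Learning over Wireless Networks: A Band-limited Coordinated Descent Approach. In *INFOCOM*.

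[3] X. Cao, G. Zhu, J. Xu, and K. Huang. 2020. Optimized Power Control for Over-the-Air Computation in Fading Channels. *IEEE Trans. Wireless Commun.* 19, 11.

[4] G. Zhu, Y. Wang, and K. Huang. 2020. Broadband Analog Aggregation for Low-Latency Federated Edge Learning. *IEEE Trans. Wireless Commun.* 19, 1.

[5] M. Dahl and E. G. Larsson. 2026. Decentralized Power Control for Over-the-Air Computation with Phase Noise. arXiv:2606.19102.

[6] B. Nazer and M. Gastpar. 2011. Compute-and-Forward: Harnessing Interference through Structured Codes. *IEEE Trans. Inf. Theory* 57, 10.

[7] M. Goldenbaum, H. Boche, and S. Stańczak. 2015. Nomographic Functions: Efficient Computation in Clustered Gaussian Sensor Networks. *IEEE Trans. Wireless Commun.* 14, 4.

[8] B. Nazer, V. Cadambe, V. Ntranos, and G. Caire. 2016. Expanding the Compute-and-Forward Framework: Unequal Powers, Signal Levels, and Multiple Linear Combinations. *IEEE Trans. Inf. Theory* 62, 9.

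[9] M. Taherzadeh and A. K. Khandani. 2012. Single-Sample Robust Joint Source–Channel Coding: Achieving Asymptotically Optimum Scaling of SDR versus SNR. *IEEE Trans. Inf. Theory* 58, 3.

[10] A. Campello, C. Ling, and J.-C. Belfiore. 2018. Universal Lattice Codes for MIMO Channels. *IEEE Trans. Inf. Theory* 64, 12.

[11] Y. Kochman and R. Zamir. 2009. Joint Wyner–Ziv/Dirty-Paper Coding by Modulo-Lattice Modulation. *IEEE Trans. Inf. Theory* 55, 11.

[12] Y. Lu and C. De Sa. 2020. Moniqua: Modulo Quantized Communication in Decentralized SGD. In *ICML*.

[13] Y. Oohama. 1998. The Rate-Distortion Function for the Quadratic Gaussian CEO Problem. *IEEE Trans. Inf. Theory* 44, 3.

[14] P. B. Miltersen, N. Nisan, S. Safra, and A. Wigderson. 1998. On Data Structures and Asymmetric Communication Complexity. *J. Comput. Syst. Sci.* 57, 1.

[15] C. A. Rogers. 1950. A Note on Coverings and Packings. *J. London Math. Soc.* 25.

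[16] T. M. Cover and J. A. Thomas. 2006. *Elements of Information Theory* (2nd ed.). Wiley.
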